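# Inexact Proximal Newton Methods with Near-Optimal Hessian Sampling for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the sum of a convex function with Lipschitz Hessian and a simple convex function, using sampled gradients, sampled Hessians and an inexact subsolver. Song, Liu and Jiang obtained the rate $O(1/T^3)$ with about $T^2$ Hessian samples per iteration. We show that if the Hessian samples are positive semidefinite, as they are for convex losses, then $O(1)$ Hessian samples per iteration give the same rate up to a factor $\log d$. The total number of Hessian samples falls from $\tilde O(\epsilon^{-1})$ to $\tilde O(\epsilon^{-1/3})$. With $\tilde O(\epsilon^{-5/7})$ Hessian samples, the method needs only $\tilde O(\epsilon^{-2/7})$ iterations, for which the best published bound is $\epsilon^{-8/7}$ samples. In both cases it uses the optimal $O(\epsilon^{-2})$ gradient samples. More generally, we determine up to logarithmic factors the minimax trade-off between iterations, gradient samples and Hessian samples, for Hessian noise with a bounded moment of any order $q\in[2,\infty]$.

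## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+h(x)\},\tag{1}$$
where $f$ is convex with Lipschitz Hessian and $h$ is convex and possibly nonsmooth. With exact derivatives, the cubic regularized Newton method reaches accuracy $\epsilon$ in $O(\epsilon^{-1/2})$ iterations [2], and its accelerated version needs $O(\epsilon^{-1/3})$ [3]. The optimal count is $\Theta(\epsilon^{-2/7})$ [4–7].

In large-scale problems the derivatives have to be sampled. Song, Liu and Jiang [1] showed that their accelerated inexact method, AIPCNM, keeps the rate $O(1/T^3)$ if the Hessian error at iteration $t$ is $O(1/t)$. An average of $b$ samples has error of order $b^{-1/2}$, so this takes about $t^2$ Hessian samples. Later accelerated stochastic methods [8, 9, 11] also measure the Hessian error in the spectral norm, and they pay the same square root.

This paper shows that the square root can be avoided. An average of $b$ positive semidefinite samples with bounded noise approximates the Hessian up to a constant factor and an additive error $\tilde O(1/b)$. We design an accelerated method that needs only this weaker approximation, reuses it over many iterations, and loses nothing in the gradient noise term. We then prove that no algorithm does better, up to logarithmic factors.

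Section 2 discusses earlier work and states the main results. Section 3 gives a method for minimizing over a ball, Section 4 accelerates it, and Section 5 constructs the lower bound. Proofs are in the appendices.

## 2 Related Work and Main Results

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|z\|_M^2=\langle Mz,z\rangle$. The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors.

**Assumption 1.** The function $f$ is convex on $\mathbb R^d$ and $\nabla^2f$ is $L_3$-Lipschitz, with $L_3>0$. The function $h$ is proper, closed and convex. We are given $x_0\in\operatorname{dom}h$ and $R>0$ with $\|x_0-x^*\|\le R$ for a minimizer $x^*$ of $F$.

**Assumption 2.** At any $x\in\operatorname{dom}h$ we can draw fresh independent samples $g(x;\xi)$ and $H(x;\xi)$ satisfying
$$\mathbb E g(x;\xi)=\nabla f(x),\qquad \mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\tau_1^2,$$
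$$H(x;\xi)\succeq0,\qquad \mathbb EH(x;\xi)=\nabla^2f(x),\qquad \big(\mathbb E\|H(x;\xi)-\nabla^2f(x)\|^q\big)^{1/q}\le\gamma_2 .$$
Here $\gamma_2>0$ and $q\in[2,\infty]$. We put $\nu=1-1/q$.

The main case is $q=\infty$, the almost sure bound assumed in [1]. Positive semidefiniteness of each sample is an additional condition relative to the accelerated theorem of [1]. It holds whenever $f$ is an expectation of convex losses, and it is also assumed in [11].

An *iteration* is one round in which the algorithm chooses finitely many points of $\operatorname{dom}h$ and receives samples at them.

For Hessian estimates with mean square error $\gamma_2^2$, the error caused by Hessian noise after $T$ iterations is $O(\gamma_2R^2/T^{3/2})$ in [8] and $O(\gamma_2R^2/T^2)$ in [9]. Chen et al. [10] obtained optimal acceleration with inexact Hessians and exact gradients. The best published stochastic result is that of Agafonov et al. [11]. On a domain of diameter $R$ they prove the rate
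$$O\Big(\frac{\tau_1R}{\sqrt T}+\frac{\gamma_2R^2}{T^2}+\frac{L_3R^3}{T^{7/2}}\Big),\tag{2}$$
and they leave unbounded domains open. The lower bound of [9] matches (2), but it uses a biased Hessian oracle and does not apply under Assumption 2.

**Table 1.** Total cost of accuracy $\epsilon$ for $q=\infty$, without logarithmic factors. The rows for [11] follow from (2) by mini-batching.

| Method | Iterations | Gradient samples | Hessian samples |
|---|---|---|---|
| AIPCNM [1] | $\epsilon^{-1/3}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| [11] | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ | $\epsilon^{-1/2}$ |
| [11] | $\epsilon^{-1/3}$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| [11] | $\epsilon^{-2/7}$ | $\epsilon^{-2}$ | $\epsilon^{-8/7}$ |
| **This paper** | $\epsilon^{-1/3}$ | $\epsilon^{-2}$ | $\epsilon^{-1/3}$ |
| **This paper** | $\epsilon^{-2/7}$ | $\epsilon^{-2}$ | $\epsilon^{-5/7}$ |

### 2.1 Complexity in the online stochastic setting

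Fix positive integer budgets of $T$ iterations, $N_1$ gradient samples and $N_2\ge T$ Hessian samples. Define
$$U=\frac{\gamma_2R^2}{N_2^{\nu}T^2},\qquad V=\frac{L_3R^3}{T^3},\qquad \kappa_d=\ln(4d),\qquad \kappa=(\log_2 2N_2)^{3/2},\qquad \bar U=\kappa_d^{\nu}U .$$

**Theorem 1 (Upper bound).** Suppose that Assumptions 1 and 2 hold and $T\ge\kappa$. With the parameters (7), Algorithm 3 uses in expectation $O(T)$ iterations, $O(N_1+T\log\log 20T)$ gradient samples and $O(N_2)$ Hessian samples. Its output satisfies
$$\mathbb E F(x)-F(x^*)\le C\Big(\frac{\tau_1R}{\sqrt{N_1}}+\bar U+\bar U^{\frac1{2\nu+1}}V^{\frac{2\nu}{2\nu+1}}+V\sqrt{\frac\kappa T}\Big).$$

**Theorem 2 (Lower bound).** Let $\tau_1>0$, and let $d$ exceed a fixed polynomial in $N_1$, $N_2$ and $(\gamma_2R+L_3R^2)/\tau_1$. Consider any randomized algorithm whose expected counts are at most $T,N_1,N_2$ on every instance. There is an instance satisfying Assumptions 1 and 2, with $h$ the indicator of a ball, on which
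$$\mathbb E F(x)-F(x^*)\ge c\Big(\frac{\tau_1R}{\sqrt{N_1}}+U+U^{\frac1{2\nu+1}}V^{\frac{2\nu}{2\nu+1}}+\frac V{\sqrt T}\Big).$$

For $q=\infty$ the minimax error is therefore, up to logarithmic factors,
$$\frac{\tau_1R}{\sqrt{N_1}}+\frac{\gamma_2R^2}{N_2T^2}+\frac{\gamma_2^{1/3}L_3^{2/3}R^{8/3}}{N_2^{1/3}T^{8/3}}+\frac{L_3R^3}{T^{7/2}}.\tag{3}$$
When $N_2=T$, both Hessian noise terms decay as $T^{-3}$, compared with $T^{-2}$ in (2).

Theorem 1 needs no bound on the domain or the iterates, but it uses the problem constants. Its counts are expectations. By Markov's inequality, stopping at constant multiples of these counts gives the same order of accuracy with probability at least $3/4$. We count oracle use and not the arithmetic of the subsolver. Theorem 2 concerns the oracle of Assumption 2, whose two kinds of samples need not be derivatives of one random function.

### 2.2 Techniques and their origins

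The closest work in technique is that of Zhang, Chen, Liu and Zhang [12] on reusing exact Hessians when $h=0$. They control curvature by a weighted sum of the objective along a ray, and they prove a deterministic lower bound with a block chain. Lemmas 2 and 8 and the chain in Section 5 are variants of their constructions. The gain from $b^{-1/2}$ to $b^{-1}$ under relative approximation is known for preconditioning quadratics [13].

Our outer loop combines contraction [14], ball subproblems [15] and the damping of [5]. As in [11], it draws a fresh gradient after the damping is fixed. We also use step sizes based on the movement of the iterates [16], accuracy certificates [17], recursive regularization [18] and Bernoulli oracles in the style of [19].

The main new difficulty is to combine a relative Hessian error with noisy gradients. A small objective gap in the ball subproblem leaves a bias, which acceleration accumulates. We therefore make the inner method return a linear lower model whose slope can be resampled without bias (Lemmas 3 and 4).

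## 3 The Inexact Proximal Newton Method on a Ball

In this section $\varphi$ is convex on $\mathbb R^d$ with $L$-Lipschitz Hessian. Its samples satisfy Assumption 2 with constants $\tau,\gamma$. For $v\in\operatorname{dom}h$ and $\rho>0$, put
$$X=\{z\in\operatorname{dom}h:\|z-v\|\le\rho\},\qquad D=2\rho,\qquad P=\varphi+h .$$
Let $w^*$ minimize $P$ on $X$, and let $\Delta(w)=P(w)-P(w^*)$. The target accuracy is
$$\omega(m,n,b)=\frac{LD^3}{m^3}+\gamma\Big(\frac{\kappa_d}b\Big)^{\nu}\frac{D^2}{m^2}+\frac{\tau D}{\sqrt n}.$$

**Subproblems.** Each subproblem has the form $\min_X(Q+ah)$, with $Q$ a convex quadratic and $a>0$. We call $z^+\in X$ a *$\zeta$-solution* if
$$\langle\nabla Q(z^+),z^+-z\rangle+a\big(h(z^+)-h(z)\big)\le\zeta\qquad\text{for all }z\in X .$$

**Linear models.** Let $\ell_y(z)=\varphi(y)+\langle\nabla\varphi(y),z-y\rangle$, and let $[y]$ be the point mass at $y$. For a finitely supported distribution $\pi=\sum_i\pi_i[y_i]$, put $\ell_\pi=\sum_i\pi_i\ell_{y_i}\le\varphi$.

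For real $n>0$, let $G(\pi,n)=\sum_i\pi_i\bar g_i$, where $\bar g_i$ averages $\lceil n\pi_i\rceil$ gradient samples at $y_i$. This estimator of $\nabla\ell_\pi$ is unbiased, has variance at most $\tau^2/n$, and uses at most $n+|\operatorname{supp}\pi|$ samples.

**Contractions.** For $0<t\le1$ define
$$\varphi^{w,t}(y)=\varphi(w)+\frac{\varphi(y')-\varphi(w)}t,\qquad y'=w+t(y-w).$$
This function is convex in $y$, nondecreasing in $t$, and at most $\varphi$. Its gradient is $\nabla\varphi(y')$ and its Hessian is $t\nabla^2\varphi(y')$. Its tangent at $y$ lies below $\ell_{y'}$, because the difference is the constant $\frac{1-t}t(\varphi(w)-\ell_{y'}(w))\ge0$.

Given $w\in X$ and an integer $m\ge10$, let $J=\lceil\log_2\log_2m\rceil$. For $1\le i\le J$ let $t_i=1-2^{-i}$, and let $p_i$ be proportional to $2^{-2^i}$ with $\sum_ip_i=1$. Define
$$\tilde\varphi=\sum_ip_i\varphi^{w,t_i},\qquad \tilde P=\tilde\varphi+h,\qquad \pi(y)=\sum_ip_i[w+t_i(y-w)].$$
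Then $\tilde\varphi$ has $L$-Lipschitz Hessian, and $\nabla\tilde\varphi(y)=\nabla\ell_{\pi(y)}$.

The next two lemmas explain why one small batch of Hessians at $w$ serves for many iterations.

**Lemma 1.** Let $H$ average $b$ Hessian samples at $w$, and let $\bar H=\nabla^2\varphi(w)$. Let $\delta\ge0$ be the least number with $\pm(H-\bar H)\preceq H/10+\delta I$. Then
$$\mathbb E\delta^2\le C\gamma^2(\kappa_d/b)^{2\nu},\qquad \mathbb E\|H-\bar H\|^2\le\gamma^2 .$$

**Lemma 2.** For $y\in X$, the number $E(y)=\tilde P(y)-P(w^*)+2\Delta(w)$ is nonnegative, and
$$\nabla^2\tilde\varphi(y)\preceq7\bar H+C\Big(\frac{LD}m+(L^2E(y))^{1/3}\Big)I .$$

> **Algorithm 1: Phase$(w,m,n,b,\omega)$**
>
> 1. Average $b$ Hessian samples at $w$ to get $H$. Set $\lambda=m\omega/D^2$, $x_0=v_0=w$ and $S_0=0$.
> 2. For $k=1,\dots,m$:
>    - Set $y_k=x_{k-1}+\frac{v_{k-1}-x_{k-1}}{m+k}$ and $g_k=G(\pi(y_k),n/m)$.
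>    - Set $M_k=\frac8mH+\lambda(1+S_{k-1})I$.
>    - Let $v_k$ be a $\zeta$-solution of $\min_{z\in X}\ \langle g_k,z\rangle+\frac12\|z-v_{k-1}\|_{M_k}^2+h(z)$.
>    - Set $x_k=x_{k-1}+\frac{v_k-x_{k-1}}{m+k}$ and $S_k=S_{k-1}+\|v_k-v_{k-1}\|^2/D^2$.
> 3. Return $w^+=(w+x_m)/2$.

Let $\tilde\ell_k$ be the tangent of $\tilde\varphi$ at $y_k$. Put $s=10/m$ and
$$\Psi=\frac1m\Big(\varphi^{w,s}+\sum_{k=2}^m\tilde\ell_k\Big)\le\varphi .$$

**Lemma 3.** Suppose that $m\ge10$, $\omega\ge\omega(m,n,b)$ and $\zeta\le\omega$. There is a random variable $W\ge0$ with $\mathbb EW\le C\omega$ such that
$$4P(w^+)\le3P(w)+\Psi(z)+h(z)+\tfrac12\Delta(w)+W\qquad\text{for all }z\in X.\tag{4}$$
In particular, $\mathbb E\Delta(w^+)\le\frac78\Delta(w)+C\omega$.

Algorithm 2 runs phases of increasing length. It then looks for a point at which the last model $\Psi$ can be linearized with little loss.

> **Algorithm 2: Ball$(\varphi,v,\rho,m,n,b)$**
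>
> 1. Set $\omega=\omega(m,n,b)$, $\zeta=\omega/b^2$, $\theta=1.04$, $i_0=\lceil\log_\theta\max\{m,b\}\rceil$ and $B=\lceil\log_22b\rceil$.
> 2. Draw $g=G([v],n)$ and one Hessian sample $H$ at $v$. Let $w$ be a $\zeta$-solution of $\min_{z\in X}\langle g,z\rangle+\frac12\|z-v\|_H^2+h(z)$.
> 3. For $i=i_0,\dots,1$, replace $w$ by Phase$(w,\max\{10,\lceil m\theta^{-i}\rceil\},n\theta^{-i},\lceil b\theta^{-i}\rceil,\theta^{3i}\omega)$.
> 4. Compute $w^+=$ Phase$(w,m,n,b,\omega)$, and keep its $H,\lambda,y_k,g_k$.
> 5. Set $z_0=w$ and $c_0=\sum_{k=2}^mg_k$. For $j=0,\dots,2B$:
>    - Set $\Lambda_j=2^{j-B}\lambda$ and $\hat g_j=G([w+s(z_j-w)],n/B)$.
>    - Let $z_{j+1}$ be a $\zeta$-solution of $\min_{z\in X}\langle c_j+\hat g_j,z\rangle+\frac12\|z-z_j\|^2_{sH+\Lambda_jI}+mh(z)$.
>    - Set $c_{j+1}=c_j+\Lambda_j(z_{j+1}-z_j)$.
> 6. With $\hat z=z_{2B+1}$, return $w^+$ and $\pi=\frac1m\big([w+s(\hat z-w)]+\sum_{k=2}^m\pi(y_k)\big)$.

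From now on we require
$$m\ge\max\{10,\lceil\log_22b\rceil^{3/2}\}.\tag{5}$$

**Lemma 4.** For the model $\Psi$ of step 4, the quantity
$$W'=\sup_{z\in X}\{\langle\nabla\Psi(\hat z),\hat z-z\rangle+h(\hat z)-h(z)\}$$
satisfies $\mathbb EW'\le C\omega$.

**Theorem 3.** Under (5), Algorithm 2 uses $O(m)$ iterations, $O(n+m\log\log m)$ gradient samples and $O(b+\log m)$ Hessian samples. Its certificate gap
$$\eta=P(w^+)-\min_{z\in X}\{\ell_\pi(z)+h(z)\}\ge0$$
satisfies $\mathbb E\eta\le C_1\,\omega(m,n,b)$ for an absolute constant $C_1\ge1$.

## 4 The Accelerated Inexact Proximal Newton Method

For an integer $K\ge1$, set
$$\rho=\frac R{\sqrt K},\qquad M=\frac{L_3\rho}{m^3}+\frac{K\gamma_2(\kappa_d/b)^\nu}{m^2}+\frac{K^2\tau_1}{\rho\sqrt n},\qquad \beta=\frac1{1200\,C_1M}.$$

> **Algorithm 3: Accelerated method with parameters $(K,m,n,b)$**
>
> Set $x=v=x_0$, $A=0$ and $k=1$. While $k\le K$:
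>
> 1. Set $a=\beta k^2$, $\alpha=a/(A+a)$ and $\varphi=f^{x,\alpha}$.
> 2. Compute $(w,\pi)=$ Ball$(\varphi,v,\rho,m,n,b)$, with $L=\alpha^2L_3$, $\tau=\tau_1$ and $\gamma=\alpha\gamma_2$.
> 3. Draw independent copies $g',g''$ of $G(\pi,n)$.
> 4. Write $z(t,g)=\arg\min_z\{ta(\langle g,z\rangle+h(z))+\frac12\|z-v\|^2\}$. Let $t$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\|z(t,g')-v\|\le\rho$.
> 5. Update $x\leftarrow\frac{Ax+taw}{A+ta}$, $v\leftarrow z(t,g'')$ and $A\leftarrow A+ta$. If $t=1$, increase $k$ by one.
>
> Return $x$.

Every sample of $\varphi$ comes from one sample of $f$ at a point of $\operatorname{dom}h$. Step 4 uses only the proximal map of $h$.

**Lemma 5.** Let $\Phi=A(F(x)-F(x^*))+\frac12\|v-x^*\|^2$. Conditionally on the past, one pass through the loop gives
$$\mathbb E\Phi^+\le\Phi+\frac{\rho^2}{16}-\frac{\rho^2}8\Pr(t<1).$$

**Theorem 4.** Under Assumptions 1 and 2 and condition (5), Algorithm 3 makes at most $10K$ passes in expectation, and
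$$\mathbb EF(x)-F(x^*)\le C\Big(\frac{L_3R^3}{K^{7/2}m^3}+\frac{\gamma_2(\kappa_d/b)^\nu R^2}{K^2m^2}+\frac{\tau_1R}{\sqrt{Kn}}\Big).\tag{6}$$
This remains true for a random start with $\mathbb E\|x_0-x^*\|^2\le R^2$.

Theorem 1 corresponds to the choice
$$K=\Big\lceil\min\Big\{(V/\bar U)^{\frac2{2\nu+1}},\frac T\kappa\Big\}\Big\rceil,\qquad m=\Big\lceil\frac{20T}K\Big\rceil,\qquad n=\frac{N_1}K,\qquad b=\Big\lceil\frac{N_2}K\Big\rceil.\tag{7}$$
In the two corollaries below $q=\infty$, and accuracies and counts are in expectation.

**Corollary 1 (The convex case).** For $T\ge8$, using $O(T)$ iterations and $O(T)$ Hessian samples in total gives
$$\mathbb EF(x)-F(x^*)\le C\Big(\frac{\tau_1R}{\sqrt{N_1}}+\frac{\kappa_d\gamma_2R^2+L_3R^3}{T^3}\Big).$$
For fixed $\tau_1,\gamma_2,L_3,R$, accuracy $\epsilon$ is also reached with $\tilde O(\epsilon^{-2/7})$ iterations, $O(\epsilon^{-2})$ gradient samples and $\tilde O(\epsilon^{-5/7})$ Hessian samples.

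**Corollary 2 (The strongly convex case).** Suppose that $F$ is $\sigma_2$-strongly convex and $\epsilon\le\sigma_2R^2/4$. With restarts, Algorithm 3 reaches accuracy $\epsilon$ using $O(T_\epsilon)$ iterations and $O(T_\epsilon)$ Hessian samples, where
$$T_\epsilon=\Big(1+\frac{\kappa_d\gamma_2}{\sigma_2}\Big)^{1/3}\log\frac{\sigma_2R^2}\epsilon+\Big(\frac{L_3R}{\sigma_2}\Big)^{1/3}.$$
It uses $O(\tau_1^2/(\sigma_2\epsilon)+T_\epsilon\log\log20T_\epsilon)$ gradient samples.

The term $\tau_1^2/(\sigma_2\epsilon)$ is the classical statistical limit, already for quadratics with known Hessian. We therefore do not reproduce the factor $\sigma_2^{-2/3}$ stated in [1].

## 5 The Lower Bound

In this section $n=Km$ is the length of a chain that is split into $K$ blocks of length $m$. Take $n+1$ disjoint groups of $d_1$ coordinates. For $0\le i\le n$, choose $u_i$ uniformly and independently from group $i$. Put $z_i=x_{u_{i-1}}-x_{u_i}$, and let $z^{(1)},\dots,z^{(K)}\in\mathbb R^m$ be the consecutive blocks of $z$. Define
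$$f_0(x)=\sum_{j=1}^K\chi(z^{(j)})-x_{u_0},\qquad \chi(z)=m\,\psi(\|z\|/\sqrt m),$$
where $\psi(0)=\psi'(0)=0$. If $K=1$ we take $\psi''\equiv1$. Otherwise we take $\psi''(r)=\min\{1,(r-1)_+\}$.

Let $\hat x$ be $x$ with all entries of magnitude at most $\vartheta$ set to zero. The samples of $f_0$ are
$$\nabla f_0(\hat x)+16N_1\,\xi\,\big(\nabla f_0(x)-\nabla f_0(\hat x)\big)\qquad\text{and}\qquad \frac{\xi'}p\nabla^2f_0(x),$$
where $\xi$ and $\xi'$ are Bernoulli variables with means $1/(16N_1)$ and $p$.

The instance is $f(x)=\mu\varsigma^2f_0(x/\varsigma)$, with the samples scaled accordingly. We take $x_0=0$, let $h$ be the indicator of $\{\|x\|\le R\}$, and set
$$\varsigma=\frac R{3n^{3/2}},\qquad \vartheta=\min\Big\{\frac12,\frac{\tau_1}{64N_1\mu\varsigma\sqrt{n+1}}\Big\},\qquad d_1=\Big\lceil\frac{144n^4(N_1+N_2+1)}{\vartheta^2}\Big\rceil .$$

**Lemma 6.** Let $n$ be the power of two in $(4T,8T]$. Consider any of the following choices.

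- (a) $K=1$, $p=1/(64N_2)$ and $\mu=\gamma_2p^\nu/8$.
- (b) $K$ is a power of two in $[2,T]$, $p=K/(64N_2)$ and $\mu=\min\{\gamma_2p^\nu/8,\ L_3R/(120n\sqrt K)\}$.
- (c) $K=n$, $p=1$ and $\mu=L_3R/(120n^{3/2})$.

Then Assumptions 1 and 2 hold. Any algorithm that never exceeds the budgets $T,N_1,N_2$ has error at least $\mu R^2/(72n^2)$ with probability at least $13/16$, where the probability includes the choice of the $u_i$.

## Appendix A. Technical Results

**Lemma 7 (Matrix Bernstein inequality [20]).** Let $Z_1,\dots,Z_b$ be independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le r$ and $\|\mathbb EZ_i^2\|\le\sigma^2$. Then for $a>0$,
$$\Pr\Big(\Big\|\frac1b\sum_iZ_i\Big\|\ge a\Big)\le2d\exp\Big(-\frac{ba^2}{2(\sigma^2+ra/3)}\Big).$$

**Lemma 8 (cf. the proof of [12, Lemma 4.6]).** Let $z=aw+(1-a)y$ with $0<a\le1$. Suppose that $a\varphi(w)+(1-a)\varphi(y)-\varphi(z)\le E$. Then
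$$\nabla^2\varphi(z)\preceq a^{-1}\nabla^2\varphi(w)+3a^{-4/3}(L^2E)^{1/3}I .$$

*Proof.* For a unit vector $e$ and $r>0$, convexity gives $\varphi(z\pm re)\le a\varphi(w\pm re/a)+(1-a)\varphi(y)$. Average the two inequalities and use the Taylor remainder bound $\frac L6\|\cdot\|^3$ at $z$ and at $w$. This yields
$$\big\langle(\nabla^2\varphi(z)-a^{-1}\nabla^2\varphi(w))e,e\big\rangle\le\frac{2E}{r^2}+\frac{2Lr}{3a^2}.$$
Take $r=(Ea^2/L)^{1/3}$, or let $r\to0$ if $E=0$. ∎

## Appendix B. Proofs for Section 3

### Proof of Lemma 1

The second bound follows from Minkowski's inequality. For the first, let $H_1,\dots,H_b$ be the samples. Let $\delta_0\ge0$ be the least number with $\pm(H-\bar H)\preceq\bar H/12+\delta_0I$. Then $\bar H\preceq\frac{12}{11}(H+\delta_0I)$, so $\delta\le\frac{12}{11}\delta_0$. It suffices to bound $\delta_0$.

*Bounded noise.* Suppose that $\|H_i-\bar H\|\le u$ almost surely, so that $\delta_0\le u$. For $0<t\le u$ put
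$$N=(\bar H+tI)^{-1/2},\qquad Z_i=N(H_i-\bar H)N .$$
Then $\|Z_i\|\le u/t$. Let $\Pi$ be the spectral projector of $\bar H$ for the interval $[0,u]$. Since $\|(I-\Pi)N\|\le u^{-1/2}$, we have $\|Z_i-\Pi Z_i\Pi\|\le2\sqrt{u/t}$.

Moreover, $\Pi Z_i\Pi=S_i-\mathbb ES_i$ with $S_i=\Pi NH_iN\Pi$. Because $H_i\succeq0$ and $\Pi H_i\Pi\preceq2uI$, we have $0\preceq S_i\preceq(2u/t)I$. Since also $\mathbb ES_i\preceq I$,
$$\mathbb E(\Pi Z_i\Pi)^2\preceq\mathbb ES_i^2\preceq(2u/t)I .$$
Using $(Y+Y')^2\preceq2Y^2+2Y'^2$, we obtain $\|\mathbb EZ_i^2\|\le12u/t$.

Lemma 7 with $a=1/12$ now gives $\Pr(\delta_0>t)\le2d\,e^{-cbt/u}$. Integrating, $\mathbb E\delta_0^2\le C(u\kappa_d/b)^2$. This settles the case $q=\infty$.

*Finite $q$.* Let $u=\gamma(b/\kappa_d)^{1/q}$. Put $H_i'=H_i$ if $\|H_i-\bar H\|\le u$, and $H_i'=\bar H$ otherwise. The variables $r_i=\|H_i-H_i'\|$ satisfy
$$\mathbb Er_i\le\gamma^qu^{1-q}=u\kappa_d/b,\qquad \mathbb Er_i^2\le\gamma^qu^{2-q}=u^2\kappa_d/b .$$
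Their average $\bar r$ therefore has $\mathbb E\bar r^2\le2(u\kappa_d/b)^2$.

The $H_i'$ are positive semidefinite and lie within $2u$ of their mean. That mean lies within $\mathbb E\bar r$ of $\bar H$. If $\delta_0'$ is the analogue of $\delta_0$ for the $H_i'$, then $\delta_0\le\delta_0'+\bar r+2\mathbb E\bar r$. The bounded case and the identity $u\kappa_d/b=\gamma(\kappa_d/b)^\nu$ finish the proof. ∎

### Proof of Lemma 2

Write $\Delta=\Delta(w)$, $y^i=w+t_i(y-w)$ and $\phi=\varphi-\ell_{w^*}\ge0$. Optimality of $w^*$ gives $\ell_{w^*}+h\ge P(w^*)$ on $X$, so $\phi(w)\le\Delta$. Contraction leaves affine functions unchanged, and $\frac12\le t_i\le1$. Hence
$$\tilde P(y)-P(w^*)\ge\phi(w)+\sum_i\frac{p_i}{t_i}\big(\phi(y^i)-\phi(w)\big)\ge\sum_ip_i\phi(y^i)-\Delta .$$
Thus $E(y)\ge\Delta+\sum_ip_i\phi(y^i)\ge0$.

For $i<J$ we have $y^i=a_iw+(1-a_i)y^{i+1}$ with $a_i=1-t_i/t_{i+1}\ge2^{-i-1}$. The corresponding gap in Lemma 8 is at most $a_i\phi(w)+(1-a_i)\phi(y^{i+1})\le E(y)/p_{i+1}$. Therefore
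$$\nabla^2\varphi(y^i)\preceq2^{i+1}\bar H+3\cdot2^{4(i+1)/3}p_{i+1}^{-1/3}(L^2E(y))^{1/3}I .$$
For $i=J$ we use $\nabla^2\varphi(y^J)\preceq\bar H+LD\,I$.

Now $\nabla^2\tilde\varphi(y)\preceq\sum_ip_i\nabla^2\varphi(y^i)$ and $2^{-2^i}\le p_i\le4\cdot2^{-2^i}$. The claim follows from
$$\sum_ip_i2^{i+1}\le7,\qquad p_J\le\frac4m,\qquad \sum_{i<J}2^{4i/3}p_i\,p_{i+1}^{-1/3}\le4\sum_{i\ge1}2^{(4i-2^i)/3}<\infty .\qquad∎$$

### Proof of Lemma 3

Put $\Delta=\Delta(w)$, $d_k=v_k-v_{k-1}$, $e_k=g_k-\nabla\tilde\varphi(y_k)$ and $\bar E=\max_{0\le k\le m}E(x_k)$. Define
$$\Xi=\sum_{k=1}^m\|e_k\|^2,\qquad Z=\max_{0\le k\le m}\ \sup_{z\in X}\ \sum_{j\le k}\langle e_j,z-v_{j-1}\rangle .$$
The $e_k$ are martingale differences, and $\mathbb E\Xi\le m^2\tau^2/n\le m^2\omega^2/D^2$. Split $z-v_{j-1}=(z-w)+(w-v_{j-1})$ and apply Doob's $L^2$ inequality to both sums. This gives $\mathbb EZ\le4m\omega$. Together with Lemma 1, it shows that
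$$W_0=\omega+\frac Zm+\frac{\Xi D^2}{m^2\omega}+\frac{\delta^2D^4}{m^4\omega}\qquad\text{satisfies}\qquad\mathbb EW_0\le C\omega .$$
The rest of the proof holds for every realization of the samples.

*One step.* The segment $[y_k,x_k]$ lies within $D/m$ of $x_{k-1}$. By Lemma 2 and $\bar H\preceq1.1H+\delta I$, on this segment
$$\nabla^2\tilde\varphi\preceq8H+\Theta I,\qquad \Theta=C\big(\delta+LD/m+(L^2\bar E)^{1/3}\big).$$
Since $x_k-y_k=d_k/(m+k)$, convexity of $\tilde\varphi$ and $h$ gives
$$(m+k)\tilde P(x_k)\le(m+k-1)\tilde P(x_{k-1})+\tilde\ell_k(v_k)+h(v_k)+\frac4m\|d_k\|_H^2+\frac\Theta{2m}\|d_k\|^2 .$$
Because $v_k$ is a $\zeta$-solution, for all $z\in X$,
$$\tilde\ell_k(v_k)+h(v_k)\le\tilde\ell_k(z)+h(z)+\langle e_k,z-v_k\rangle+\zeta+\tfrac12\big(\|z-v_{k-1}\|_{M_k}^2-\|z-v_k\|_{M_k}^2-\|d_k\|_{M_k}^2\big).$$
When these are added, the terms in $\|d_k\|_H^2$ cancel.

*Summation.* We use three estimates.

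- By Young's inequality, $\langle e_j,z-v_j\rangle\le\langle e_j,z-v_{j-1}\rangle+\frac{\|e_j\|^2}{2\lambda}+\frac\lambda2\|d_j\|^2$.
- The differences of squared distances sum to at most $\frac4m\|z-w\|_H^2+\frac12\lambda(1+S_k)D^2$.
- Since $1+S_{j-1}\ge S_j$, we have $\sum_{j\le k}(1+S_{j-1})\|d_j\|^2\ge D^2S_k^2/2$.

As $\tilde P(x_0)=P(w)$, they give
$$\begin{aligned}(m+k)\tilde P(x_k)\le{}&mP(w)+\sum_{j\le k}\tilde\ell_j(z)+kh(z)+\frac4m\|z-w\|_H^2+Z+\frac\Xi{2\lambda}+k\zeta\\&+\frac{D^2}2\Big[\lambda+\Big(2\lambda+\frac\Theta m\Big)S_k-\frac\lambda2S_k^2\Big].\end{aligned}$$
Maximizing over $S_k$ bounds the bracket by $5\lambda+\Theta^2/(m^2\lambda)$. We have $\lambda D^2=m\omega$ and
$$\Theta D^2/m^2\le C\big(\delta D^2/m^2+\omega+\omega^{2/3}\bar E^{1/3}\big).$$
So the last four terms total at most $Cm(W_0+\omega^{1/3}\bar E^{2/3})$.

*Absorbing the Hessian term.* Since $y_1=w$, we have $\tilde\ell_1=\ell_w$. Also $0.9H\preceq\bar H+\delta I$. By Taylor's formula, $\varphi^{w,s}(z)\ge\ell_w(z)+\frac s2\|z-w\|_{\bar H}^2-\frac16s^2LD^3$. With $s=10/m$ it follows that
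$$\tilde\ell_1(z)+\frac4m\|z-w\|_H^2\le\varphi^{w,s}(z)+\frac{5\delta D^2}m+\frac{17LD^3}{m^2}\le\varphi^{w,s}(z)+CmW_0 .$$
Hence, with $Y=C(W_0+\omega^{1/3}\bar E^{2/3})$, for all $1\le k\le m$ and $z\in X$,
$$(m+k)\tilde P(x_k)\le mP(w)+\varphi^{w,s}(z)+\sum_{j=2}^k\tilde\ell_j(z)+kh(z)+mY.\tag{8}$$

*Conclusion.* Taking $z=w^*$ in (8) gives $\bar E\le3\Delta+Y$. Young's inequality gives $Y\le\bar E/7+CW_0$. Together they imply $Y\le\Delta/2+W$ with $W=CW_0$.

Finally, $\tilde\varphi\ge\varphi^{w,1/2}$ and convexity of $h$ give $2P(w^+)\le P(w)+\tilde P(x_m)$. Combining this with (8) at $k=m$ proves (4). The last claim is (4) at $z=w^*$. ∎

### Proof of Lemma 4

Put $r_j=z_{j+1}-z_j$ and $\hat e_j=\hat g_j-\nabla\varphi^{w,s}(z_j)$. Let $Q_j$ be the average of $\nabla^2\varphi^{w,s}-sH$ over the segment $[z_j,z_{j+1}]$. Define
$$\mu=\lambda+10(s\delta+s^2LD),\qquad \Gamma=s\|H-\bar H\|+s^2LD,\qquad \Sigma=\mu D+\frac{\Gamma D}b+\sum_{j=0}^{2B}\|\hat e_j\| .$$
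On $X$ the Hessian of $\varphi^{w,s}$ is within $s^2LD$ of $s\bar H$. Hence
$$\pm Q_j\preceq\tfrac1{10}(sH+\mu I),\qquad \|Q_j\|\le\Gamma.\tag{9}$$
By Lemma 1, the definition of $\lambda$ and the inequality $b(\kappa_d/b)^\nu\ge1$, we have $\mathbb E\mu^2\le C\lambda^2$ and $\mathbb E\Gamma^2\le Cb^2\lambda^2$. By (5), the $L^2$ norm of $\sum_j\|\hat e_j\|$ is at most $3B^{3/2}\tau/\sqrt n\le3\lambda D$. Thus $\mathbb E\Sigma^2\le C\lambda^2D^2$.

*A recursion for the steps.* The condition defining $z_{j+1}$ reads
$$\langle c_{j+1}+\hat g_j+sHr_j,\ z_{j+1}-z\rangle+m\big(h(z_{j+1})-h(z)\big)\le\zeta\qquad(z\in X).\tag{10}$$
Add (10) for index $j$ at $z=z_{j+2}$ to (10) for index $j+1$ at $z=z_{j+1}$. The result is
$$\|r_{j+1}\|^2_{sH+\Lambda_{j+1}I}\le-\langle Q_jr_j+\hat e_{j+1}-\hat e_j,\ r_{j+1}\rangle+2\zeta.\tag{11}$$
Define
$$u_j=(\Lambda_j+\mu)^{1/2}\|r_j\|_{sH+(\Lambda_j+\mu)I}\ \ge\ (\Lambda_j+\mu)\|r_j\| .$$
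Add $\mu\|r_{j+1}\|^2$ to both sides of (11). Apply the first bound in (9), and use that $x^2\le ax+a'$ implies $x\le a+\sqrt{a'}$ for $a,a'\ge0$. Since $\sqrt2/10<1/7$,
$$u_{j+1}\le\frac{u_j}7+\mu\|r_{j+1}\|+\varepsilon_j,\qquad \varepsilon_j=\|\hat e_{j+1}-\hat e_j\|+\sqrt{2\zeta(\Lambda_{j+1}+\mu)}.\tag{12}$$
We have $\Lambda_{j+1}+\mu\le5b\mu$ and $\zeta\le\mu D^2/(10b^2)$. So the square root is at most $\mu D/\sqrt b$, and $\sum_{j<2B}\varepsilon_j\le C\Sigma$.

Using the second bound in (9) instead gives $u_1\le\Gamma D+C\Sigma$. With $\|r_{j+1}\|\le D$, (12) then yields $u_j\le7^{1-j}\Gamma D+C\Sigma$ for $j\ge1$. Since $7^{1-B}\le1/b$,
$$u_j\le C\Sigma\qquad\text{for }B\le j\le2B.\tag{13}$$

*The accumulated regularization.* We bound $\sum_j\Lambda_j\|r_j\|$. The indices with $\Lambda_j<\mu$ contribute at most $2\mu D$.

Every other index satisfies $j\ge B$, because $\mu\ge\lambda$. For such $j<2B$ we also have $\mu\|r_{j+1}\|\le u_{j+1}/3$, so (12) becomes $u_{j+1}\le\frac3{14}u_j+\frac32\varepsilon_j$. Starting from (13), the $u_j$ over these indices sum to at most $C\Sigma$. Hence $\|c_{2B+1}-c_0\|\le C\Sigma$.

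*The last step.* By (13) and $\Lambda_{2B}\ge2b\lambda$,
$$\|\nabla\varphi^{w,s}(\hat z)-\hat g_{2B}-sHr_{2B}\|=\|Q_{2B}r_{2B}-\hat e_{2B}\|\le C\Sigma\Big(1+\frac\Gamma{b\lambda}\Big).$$
Also $m\nabla\Psi(\hat z)=\nabla\varphi^{w,s}(\hat z)+c_0-\sum_{k=2}^me_k$. So (10) for $j=2B$ gives
$$mW'\le\zeta+CD\Sigma\Big(1+\frac\Gamma{b\lambda}\Big)+D\Big\|\sum_{k=2}^me_k\Big\| .$$
By the Cauchy–Schwarz inequality, the right side has expectation at most $C\lambda D^2=Cm\omega$. ∎

### Proof of Theorem 3

In step 2, the quadratic model with constant term $\varphi(v)$ differs from $\varphi$ on $X$ by at most
$$\|g-\nabla\varphi(v)\|\rho+\tfrac12\|H-\nabla^2\varphi(v)\|\rho^2+\tfrac16L\rho^3 .$$
Since $\theta^{i_0}\ge\max\{m,b\}$, after this step
$$\mathbb E\Delta(w)\le\zeta+\tau D/\sqrt n+\gamma D^2+LD^3\le C\theta^{3i_0}\omega .$$

Lemma 3 applies to phase $i$ with accuracy $\theta^{3i}\omega$, because $\nu\le1$. As $\frac78\theta^3<1$, induction shows that the expected gap after phase $i$ is at most $C\theta^{3i}\omega$. In particular, the input $w$ of step 4 has $\mathbb E\Delta(w)\le C\omega$.

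The tangent of $\Psi$ at $\hat z$ lies below $\ell_\pi$, by the tangent property of contractions. Hence $\ell_\pi+h\ge\Psi(\hat z)+h(\hat z)-W'$ on $X$. Inequality (4) at $z=\hat z$ then gives
$$\eta\le3\big(P(w)-P(w^+)\big)+\tfrac12\Delta(w)+W+W'\le\tfrac72\Delta(w)+W+W' .$$
By Lemmas 3 and 4, $\mathbb E\eta\le C\omega$.

The counts follow by summing geometric series, using $i_0=O(\log m+\log b)$ and $i_0+B=O(m)$. ∎

## Appendix C. Proofs for Section 4

### Proof of Lemma 5

Since $v\in\operatorname{dom}h$, we have $z(t,g')\to v$ as $t\to0$, so $t$ is well defined. Write $z'=z(t,g')$.

Suppose that $t<1$, and put $d_1=v-z'$ and $d_2=v-z(2t,g')$. Monotonicity of $\partial h$ gives $\langle2d_1-d_2,d_2-d_1\rangle\ge0$. Thus $2\|d_1\|^2+\|d_2\|^2\le3\|d_1\|\|d_2\|$, which forces $\|d_2\|\le2\|d_1\|$. As $\|d_2\|>\rho$, we get $\|z'-v\|>\rho/2$ whenever $t<1$.

Let $e'=g'-\nabla\ell_\pi$, $e''=g''-\nabla\ell_\pi$ and
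$$\Omega(z)=ta\big(\ell_\pi(z)+h(z)\big)+\tfrac12\|z-v\|^2 .$$
Strong convexity and the definitions of $z'$ and $v^+$ give
$$\Omega(z')+\tfrac12\|v^+-z'\|^2\le\Omega(v^+)+ta\langle e',v^+-z'\rangle,$$
$$\Omega(v^+)+\tfrac12\|x^*-v^+\|^2\le\Omega(x^*)+ta\langle e'',x^*-v^+\rangle .$$
We combine these with three further facts.

- Since $z'\in X$, we have $\Omega(z')\ge ta(P(w)-\eta)+\frac12\|z'-v\|^2$.
- Since $\ell_\pi\le\varphi\le f$, we have $\Omega(x^*)\le taF(x^*)+\frac12\|x^*-v\|^2$.
- Since $\frac{ta}{A+ta}\le\alpha$, monotonicity of contractions and convexity of $h$ give $(A+ta)F(x^+)\le AF(x)+taP(w)$.

After Young's inequality on the term $ta\langle e'-e'',v^+-z'\rangle$, we obtain
$$\Phi^+\le\Phi+a\eta-\tfrac12\|z'-v\|^2+ta\langle e'',x^*-z'\rangle+\tfrac12a^2\|e'-e''\|^2 .$$
The inner product has mean zero, because $t$ and $z'$ do not depend on $g''$.

The earlier passes with $t=1$ give $A+a\ge\beta\sum_{i\le k}i^2$, so $\alpha\le3/k$. By Theorem 3,
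$$a\,\mathbb E\eta+\frac{a^2\tau_1^2}n\le\big(72C_1\beta M+\beta^2M^2\big)\rho^2\le\frac{\rho^2}{16}.\qquad∎$$

### Proof of Theorem 4

Let $k_1\le K$ and $k_2$ count the completed passes with $t=1$ and $t<1$, respectively. By Lemma 5,
$$\Phi+\frac{\rho^2}{16}(K-k_1+k_2),$$
stopped at termination, is a nonnegative supermartingale. Its initial mean is at most $9R^2/16$.

Hence $\mathbb Ek_2\le9K$, and the algorithm terminates almost surely. By Fatou's lemma, $\mathbb E\Phi\le R^2$ at termination. At that time $A\ge\beta K^3/3$. The expected error is therefore at most $CMR^2/K^3$, which is (6). ∎

### Proof of Theorem 1

Since $T\ge\kappa$, we have $K\le2T/\kappa$. Thus $m\ge10\kappa$, and (5) holds because $b\le N_2$. The counts follow from Theorems 3 and 4, using $Km=O(T)$ and $T\le N_2$.

Put $K_*=(V/\bar U)^{2/(2\nu+1)}$. The right side of (6) is at most
$$C\Big(\frac V{\sqrt K}+\bar UK^\nu+\frac{\tau_1R}{\sqrt{N_1}}\Big).$$
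It remains to use $\min\{K_*,T/\kappa\}\le K\le1+K_*$ and
$$\bar UK_*^\nu=V/\sqrt{K_*}=\bar U^{\frac1{2\nu+1}}V^{\frac{2\nu}{2\nu+1}}.\qquad∎$$

### Proof of Corollaries 1 and 2

For $N_2=T\ge8$ we have $\kappa\le T$. Since $\bar U^{1/3}V^{2/3}\le\bar U+V$, Theorem 1 gives the first claim of Corollary 1. For the second, take $N_2$ of order $\kappa_d\epsilon^{-5/7}$, $T$ of order $\kappa+\kappa^{1/7}\epsilon^{-2/7}$, and $N_1$ of order $\epsilon^{-2}$.

For Corollary 2, let $R_j^2=2^{-j}R^2$. In stage $j$, apply the first claim of Corollary 1 with radius $R_j$ and
$$T=8+\Big\lceil C\Big(\frac{\kappa_d\gamma_2+L_3R_j}{\sigma_2}\Big)^{1/3}\Big\rceil,\qquad N_1=1+\Big\lceil\frac{C\tau_1^2}{\sigma_2^2R_j^2}\Big\rceil .$$
For large enough $C$, the expected error is at most $\sigma_2R_j^2/4$. By strong convexity, the next start has mean square distance at most $R_{j+1}^2$ from $x^*$, as Theorem 4 requires. Stop after the first stage with $\sigma_2R_j^2/4\le\epsilon$ and sum the counts. ∎

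## Appendix D. Proofs for Section 5

### Proof of Lemma 6

*The assumptions.* In case (a), $f_0$ is a convex quadratic. In the other cases, put $y=z/\sqrt m$, $r=\|y\|$ and $a(r)=\psi'(r)/r$. Then
$$\nabla^2\chi(z)=a(r)I+\big(\psi''(r)-a(r)\big)\frac{yy^\top}{r^2}.$$
This matrix vanishes for $r\le1$, and $0\le a\le\psi''\le1$. Both $a$ and $\psi''$ are $1$-Lipschitz. For $r\ge1$, the derivative of $yy^\top/r^2$ has norm at most $2$. So $\nabla^2\chi$ is $(5/\sqrt m)$-Lipschitz.

The linear map $x\mapsto z$ has norm at most $2$. Hence $0\preceq\nabla^2f_0\preceq4I$ in all cases. In cases (b) and (c), the Lipschitz constant of $\nabla^2f$ is at most
$$\frac{40\mu}{\varsigma\sqrt m}=\frac{120\mu n\sqrt K}R\le L_3 .$$

Both kinds of samples are unbiased, and the Hessian samples are positive semidefinite. The Hessian noise is zero in case (c). In the other cases its $L^q$ norm is at most $4\mu(p^{-\nu}+1)\le\gamma_2$. Since $f_0$ depends on only $n+1$ coordinates, the gradient noise is at most $\mu\varsigma\cdot16N_1\cdot4\vartheta\sqrt{n+1}\le\tau_1$.

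*Progress along the chain.* We work with $f_0$, so all queries have norm at most $3n^{3/2}$. We count the output as one more query. Draw the $N_1+N_2$ Bernoulli variables and the algorithm's random seed in advance.

Maintain a state $i$, initially $0$. An iteration whose Hessian samples all have $\xi'=0$ moves the state to $i'=i+1$. Any other iteration moves it to the last index $i'$ of the block containing $i+1$. States are capped at $n$. Call a query $x$ made in state $i$ *lucky* if $|x_{u_k}|>\vartheta$ for some $k>i$.

Suppose that a query is not lucky. In each of the following cases its answer can be computed from $x$ and $u_0,\dots,u_{i'}$.

- A gradient sample with $\xi=0$ equals $\nabla f_0(\hat x)$. At $\hat x$ we have $z_k=0$ for $k>i+1$, and $\nabla\chi(z)$ is a multiple of $z$.
- A Hessian sample with $\xi'=0$ is zero.
- A Hessian sample with $\xi'=1$ has no contribution from the blocks after $i'$, since they have norm at most $2\vartheta\sqrt m\le\sqrt m$.

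Consider the simulated run that always answers by these formulas, as if no query were lucky and every $\xi$ were $0$. It agrees with the true run up to the first lucky query or the first $\xi=1$.

In the simulated run, the queries made in states below $k$ are independent of $u_k$. Each has at most $9n^3/\vartheta^2$ entries of magnitude above $\vartheta$. So a lucky query occurs with probability at most
$$n(N_1+N_2+1)\frac{9n^3}{\vartheta^2d_1}\le\frac1{16}.$$
Some $\xi$ equals $1$ with probability at most $1/16$. In cases (a) and (b), Markov's inequality shows that at least $K/4$ of the $\xi'$ equal $1$ with probability at most $4pN_2/K=1/16$.

Outside these events, the final state is at most $T+(m-1)K/4<n/2$. This also holds in case (c), where $m=1$. Thus, with probability at least $13/16$, the output satisfies $|x_{u_{n/2}}|\le\vartheta$.

*The error.* Let $\psi^*=\max_{r\ge0}(r-\psi(r))$. Since $\psi(r)\le r^2/2$, we have $\psi^*\ge1/2$. The maximum is attained at $r_0=1$ in case (a) and at $r_0=5/2$ otherwise. The point with $x_{u_i}=r_0(n-i)$ and all other entries zero is feasible and has value $-n\psi^*$.

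For the output, write $x_{u_0}=\sum_{k\le n/2}z_k+x_{u_{n/2}}$. Minimize over each of the first $K/2$ blocks, or in case (a) over each of the first $n/2$ differences. The remaining terms are nonnegative, so $f_0(x)\ge-\frac n2\psi^*-\vartheta$.

The gap is therefore at least $n/4-\vartheta\ge n/8$. After scaling it is at least $\mu\varsigma^2n/8=\mu R^2/(72n^2)$. ∎

### Proof of Theorem 2

First suppose that the budgets are never exceeded. Cases (a) and (c) of Lemma 6 give errors $cU$ and $cV/\sqrt T$.

Let $K_*=(V/U)^{2/(2\nu+1)}$, so that the mixed term equals $UK_*^\nu=V/\sqrt{K_*}$. If $K_*\le2$, this term is at most $2U$. If $K_*\ge T$, it is at most $V/\sqrt T$. Otherwise take the power of two $K\in(K_*/2,K_*]$ in case (b). The error is then at least $c\min\{UK^\nu,V/\sqrt K\}$, which is at least a constant times the mixed term.

In each case, averaging gives a fixed choice of the $u_i$ with the same probability bound. The dimension $(n+1)d_1$ has the stated polynomial size, and unused coordinates may be added.

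For the gradient term, let $a=1/(8\sqrt{N_1})$ and $f_\pm(x)=\pm a\tau_1x_1/2$. The Hessian samples are zero. A gradient sample is $\tau_1/2$ times the first unit vector times a random sign with mean $\pm a$. The Kullback–Leibler divergence between the two laws of $N_1$ samples is at most $3a^2N_1$. By Pinsker's inequality, their total variation distance is at most $1/4$. So for one of the two functions, with probability at least $3/8$, the output has $f_\pm(x)\ge0$. Its error is then at least $a\tau_1R/2$.

Thus, for each of the four terms, some instance forces an error of that order with probability at least $3/8$.

If the budgets hold only in expectation, stop the algorithm before it exceeds $12T$, $12N_1$ or $12N_2$. By Markov's inequality, this changes the run with probability at most $1/4$. Applying the above to the stopped algorithm, the original algorithm has an error of the required order with probability at least $1/8$. Taking the largest of the four terms completes the proof. ∎
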